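# How Fine Can the Grid Be? Three Phases of the Calibration Prediction Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibration Prediction Interval (cPI) of Wu and Politis runs a separate least squares regression at each of $g$ thresholds. It then averages the running maximum and the running minimum of the fitted values. Each new threshold improves resolution, but it also gives these running extremes another chance to pick up a bad fit. We determine when refinement is safe. Suppose each regression has squared error of order $K/n$, where $K$ combines complexity and approximation error. For $K=n^\kappa$ and $g=n^\gamma\le n$, there are three phases. If $\gamma<\max(1-\kappa,2-3\kappa)$, the cPI converges to the oracle interval. If $\kappa<1/2$ and $\gamma>2-3\kappa$, it keeps its nominal coverage $1-\alpha$ but can expand to the whole support. If $\kappa>1/2$ and $\gamma>1-\kappa$, its worst limiting coverage is exactly $1-2\alpha$. The guarantees hold for arbitrary non-convex classes, including Deep Neural Networks (DNN). Both failures occur in correctly specified classes, for every choice of minimizers. The main tool is a maximal inequality for all least squares fits, over a continuum of thresholds, at a new regressor.

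## 1 Introduction

A Prediction Interval (PI) for a response $Y$ at a future regressor $X_f$ can be read off the conditional Cumulative Distribution Function (CDF) $F_t(x)=\mathbb P(Y\le t\mid X=x)$. Since $F_t$ is the regression function of $\mathbb 1(Y\le t)$, any regression method can estimate it. Wu and Politis (2025) build their cPI on this observation. They train one DNN $\widehat H_j$ for each of the grid points $q_1<\dots<q_g$. The outputs need not increase with $j$, so they are replaced by

$$
\widetilde F_{\rm Avg}(q_j)=\frac12\Big(\max_{k\le j}\widehat H_k(X_f)+\min_{k\ge j}\widehat H_k(X_f)\Big).\tag{1}
$$

Their recommended interval, $PI_{aa}$, is the equal-tailed interval of this curve.

In that work, a large $g$ is mainly a computational expense, and the consistency argument treats one threshold at a time. However, a single wrong output changes (1) over a whole range of thresholds. A fit with small mean squared error may be badly wrong on a small set of regressors, and the union of $g$ such sets need not be small. The red wine results of Wu and Politis suggest that the issue deserves attention: the average length of $PI_{aa}$ is 2.618 with 12 grid points and 3.223 with 200.

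We therefore ask how fine the grid can be for a given model complexity, and what fails first beyond that point. Section 2 sets up the problem. Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A, and Appendix B treats other variants of the cPI.

### 1.1 Our Contributions

1. We prove a maximal inequality for threshold-wise least squares. If $K\log n=o(\sqrt n)$, then with probability tending to one, every minimizer at every interior threshold is accurate at $X_f$. No convexity, smoothness in $x$, uniqueness of minimizers or correct specification is needed. The exponent $1/2$ is sharp.
2. We determine the worst-case behavior of $PI_{aa}$ for all polynomial complexities and grid sizes up to $n$, apart from the phase boundaries. With $g=n$, length can fail beyond $K=n^{1/3}$, whereas coverage is protected up to $K=n^{1/2}$.
3. For DNN estimators of an $s$-smooth conditional CDF in dimension $d$, we obtain valid coverage on arbitrarily fine grids when $s>d/2$. We obtain the oracle interval for all growing grids with $g\le n$ when $s>d$.

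### 1.2 Related Works

Regression on threshold indicators goes back to Foresi and Peracchi (1995). Uniform consistency in the threshold and the regressor is known for structured estimators: parametric (Chernozhukov et al., 2013), isotonic (Mösching and Dümbgen, 2020) and partitioning-based (Cattaneo et al., 2024).

For general classes and DNN, the closest results are those of Madrid Padilla et al. (2025) and Ren et al. (2026). They bound $\sup_t n^{-1}\sum_i(\widehat H_t-F_t)^2(X_i)$, with the supremum outside the average over regressors. Formula (1) requires the supremum inside. Passing from one to the other by a union bound costs a factor $g$ and gives the condition $gK=o(n)$. To our knowledge, neither a bound free of $g$ nor a matching obstruction was available in this generality.

The average of two monotone envelopes was studied by Mukarjee and Stern (1994) and Daouia and Park (2013); see also Westling et al. (2020). That theory starts from an initial estimator that is uniformly accurate, which is the property in question here. Rearrangement (Chernozhukov et al., 2009) behaves differently, as Appendix B explains.

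Several ingredients of our proofs are borrowed. Inequality (5) is an offset bound in the sense of Liang et al. (2015). The mixture in (6) is a Moreau-type smoothing and resembles Q-aggregation (Dai et al., 2012). The dyadic chaining is the Rademacher–Menshov argument. Lemma A.2 is an instance of hypercontractivity (Ahlswede and Gács, 1976), whose connection with unstable optimizers is developed by Chatterjee (2014).

## 2 Calibration PI with Least Squares Estimators

Let $(X_1,Y_1),\dots,(X_n,Y_n),(X_f,Y_f)$ be i.i.d. in $\mathbb R^d\times[0,1]$, with $n\ge3$. Fix $\alpha\in(0,1/2)$. We assume:

- **A1** For some $A\ge1$ and every $x$, the conditional density $y\mapsto f(y\mid x)$ takes values in $[1/A,A]$ and is $A$-Lipschitz on $[0,1]$.
- **A2** The class $\mathcal F=\mathcal F_n$ consists of measurable functions with values in $[0,1]$. Its pseudo-dimension is at most $V$, where $V\ge1$. For measurability, each member is a pointwise limit of a sequence from a fixed countable subclass.

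Put $Z_{t,i}=\mathbb 1(Y_i\le t)$. We call $H\in\mathcal F$ a *fit at $t$* if

$$
\sum_{i=1}^n(Z_{t,i}-H(X_i))^2<\inf_{G\in\mathcal F}\sum_{i=1}^n(Z_{t,i}-G(X_i))^2+\frac1n .
$$

Fits always exist, and they include all exact minimizers. With $\|\cdot\|$ the $L^2(P_X)$ norm, define

$$
K=V\log n+n\sup_{t\in[0,1]}\inf_{H\in\mathcal F}\|H-F_t\|^2 .
$$

**Remark 2.1.** A1 asks more of the dependence on $y$ than Wu and Politis do for DNN, and it asks nothing of the dependence on $x$. For a DNN, A2 means that the output is clipped to $[0,1]$ inside the training objective.

### 2.1 Preliminary Analysis

The following standard bound explains the definition of $K$.

**Lemma 2.1.** *Under A1 and A2, there are constants $C_0,C$ depending only on $A$, and an event $\Omega$ determined by the training sample with $\mathbb P(\Omega^c)\le C/n$, on which*

$$
\sum_{i=1}^n(H-F_t)^2(X_i)+n\|H-F_t\|^2\le C_0K
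$$

*for every $t\in[0,1]$ and every fit $H$ at $t$.*

By Markov's inequality, on $\Omega$ each fit satisfies

$$
P_X(|H-F_t|>\delta)\le \frac{C_0K}{n\delta^2}.\tag{2}
$$

Lemma 2.1 says nothing about how these exceptional sets overlap as $t$ varies.

### 2.2 Algorithm of Calibration PI

We use the construction of Wu and Politis, including their data-dependent grid.

1. Take $g\ge2$ equally spaced points from $q_1=\min_iY_i$ to $q_g=\max_iY_i$.
2. Choose a fit $\widehat H_j$ at each $q_j$. The choices may depend in any measurable way on the training sample and on independent random seeds.
3. Compute $\widetilde F_{\rm Avg}$ by (1).
4. Let $l$ be the largest index with $\widetilde F_{\rm Avg}(q_l)\le\alpha/2$, or $1$ if there is none. Let $r$ be the smallest index with $\widetilde F_{\rm Avg}(q_r)\ge1-\alpha/2$, or $g$ if there is none.
5. Return $PI_{aa}=[q_l,q_r]$.

The coverage rate, conditional on the training sample, the fits and $X_f$, is

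$$
\mathrm{CR}=F_{q_r}(X_f)-F_{q_l}(X_f).
$$

### 2.3 The Main Idea

Suppose some fit is much too large at $X_f$. If we add $X_f$ to the sample with label one, that fit gains an advantage over all competitors that are accurate at $X_f$. Any sufficiently near-optimal mixture for the enlarged sample must then be too large there as well. So one well-behaved path of mixtures can detect the errors of all fits. We construct such a path, control its increments in $t$, and use exchangeability of the enlarged sample.

At a threshold near $p$, the label one has probability of order $p$. Detection is therefore weaker in the tails. Errors in the tails can lengthen $PI_{aa}$, but they turn out to be unable to spoil its coverage. This is why length and coverage have different critical complexities.

## 3 Theoretical Analysis

Table 1 summarizes the results.

**Table 1.** Limiting behavior of $PI_{aa}$ under A1 and A2, for $K\le n^\kappa$ and $g=\lceil n^\gamma\rceil$, with $0<\kappa<1$ and $0<\gamma\le1$.

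| Region | Worst limiting coverage | Interval |
|---|---|---|
| $\gamma<\max(1-\kappa,\,2-3\kappa)$ | $1-\alpha$ | Always converges to the oracle interval |
| $\kappa<1/2$, $\gamma>2-3\kappa$ | $1-\alpha$ | Can converge to the whole support |
| $\kappa>1/2$, $\gamma>1-\kappa$ | $1-2\alpha$ | Can miss probability $\alpha$ in each tail |

### 3.1 Theoretical Property of the Least Squares Path

Write

$$
\theta=\frac{K\log n}{\sqrt n},\qquad \Gamma=\frac{gK}{n}.
$$

**Theorem 3.1.** *Under A1 and A2, there is a constant $C$ depending only on $A$ such that, for all $p,\delta\in(0,1/2]$,*

$$
\mathbb P\Big(|H(X_f)-F_t(X_f)|>\delta\text{ for some }t\in[p,1-p]\text{ and some fit }H\text{ at }t\Big)\le\frac C{\delta^4}\Big(\theta+\frac{\theta^2}p\Big).\tag{3}
$$

*On the entire grid,*

$$
\mathbb P\Big(\max_{j\le g}|\widehat H_j(X_f)-F_{q_j}(X_f)|>\delta\Big)\le\frac C{\delta^4}\min\big\{\Gamma,\ \theta(1+\sqrt\Gamma)\big\}.\tag{4}
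$$

### 3.2 Asymptotic Coverage

**Theorem 3.2.** *Assume A1 and A2, and let $n,g\to\infty$. The following hold for every choice of fits.*

*(a) If $K/n\to0$, then $\mathrm{CR}\ge1-2\alpha-o_P(1)$.*

*(b) If $\theta\to0$, then $\mathrm{CR}\ge1-\alpha-o_P(1)$.*

*(c) Suppose that $gK/n\to0$, or that both $\theta\to0$ and $gK^3\log^2n/n^2\to0$. Then $q_l$ and $q_r$ differ by $o_P(1)$ from the conditional $\alpha/2$ and $1-\alpha/2$ quantiles at $X_f$.*

Parts (a) and (b) place no upper limit on $g$.

**Corollary 3.1.** *Assume A1, $X\in[0,1]^d$, and $\sup_t\|F_t\|_{C^s}<\infty$ for an integer $s\ge1$. Let $\mathcal F$ be the fully connected ReLU networks with a suitable constant depth, width of order $n^{d/(4s+2d)}\log n$, and output clipped to $[0,1]$. If $s>d/2$, then $\mathrm{CR}\ge1-\alpha-o_P(1)$ for every sequence $g\to\infty$. If $s>d$, then $PI_{aa}$ converges to the oracle interval for every sequence $g\to\infty$ with $g\le n$.*

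### 3.3 Sharpness of the Conditions

In the next two theorems, $X$ and $Y$ are independent and uniform on $[0,1]$. The oracle interval is then $[\alpha/2,1-\alpha/2]$. We take $g=\lceil n^\gamma\rceil$. Both classes contain all constants in $[0,1]$, so they have no approximation error.

**Theorem 3.3.** *Let $1/2<\kappa<1$ and $1-\kappa<\gamma\le1$. There are classes satisfying A2, with $K\le n^\kappa$ for large $n$, such that for every choice of fits,*

$$
q_l\to\alpha,\qquad q_r\to1-\alpha,\qquad \mathrm{CR}\to1-2\alpha\quad\text{in probability.}
$$

**Theorem 3.4.** *Let $1/3<\kappa<1/2$ and $2-3\kappa<\gamma\le1$. There are classes satisfying A2, with $K\le n^\kappa$ for large $n$, such that for every choice of fits,*

$$
q_l\to0,\qquad q_r\to1\quad\text{in probability.}
$$

In both examples, Lemma 2.1 shows that the fits are $L^2$-consistent uniformly in the threshold. The proof of Theorem 3.3 also shows that the left side of (3) can tend to one, with $p=1/8$ and $\delta=1/8$, for every $\kappa>1/2$.

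**Remark 3.1 (Scope).** Our guarantees hold in probability over the sample and $X_f$, rather than at every fixed regressor. They concern global minimizers up to the stated tolerance, rather than the output of a particular optimizer. The counterexamples select one of many irrelevant features and are not fully connected DNN classes. They show that no result based on pseudo-dimension and approximation error alone can improve Table 1. A particular architecture could do better.

## 4 Conclusion

The grid size of the cPI is a statistical parameter whose effect depends on model complexity. Up to logarithmic factors, below complexity $n^{1/3}$ any growing grid with at most $n$ points yields the oracle interval. Between $n^{1/3}$ and $n^{1/2}$, refinement can make the interval uninformative but cannot invalidate it. Above $n^{1/2}$, refinement can double the miscoverage, and it can do no worse. The behavior on the phase boundaries and the optimal dependence on $\delta$ in Theorem 3.1 remain open.

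## Appendix A. Proof

Constants $C,c>0$ may change between occurrences. They depend only on $A$ and on the fixed parameters of the statement being proved.

Given design points $X_1,\dots,X_N$ with $N\in\{n,n+1\}$, we identify a function with its vector of values. Let $\mathcal S\subset[0,1]^N$ be the closure of the vectors from $\mathcal F$. We write $|\cdot|$ for the Euclidean norm and put $\xi_t=Z_t-F_t$. Products and quotients of vectors are coordinatewise.

On any $2n$ points, $\mathcal F$ has a sup-norm $1/n$-net of size at most $n^{CV}$ (Anthony and Bartlett, 1999, Theorem 12.2). Suppose that, given the design, the coordinates of $\zeta$ are independent and centered, and each lies in an interval of length one. Hoeffding's lemma gives $\mathbb E\exp(2\langle\zeta,a\rangle-|a|^2/2)\le1$ for each fixed vector $a$. Summing over the net and both signs yields

$$
\mathbb E\,e^{\Xi_t(\zeta)}\le n^{CV},\qquad \Xi_t(\zeta):=\sup_{v\in\mathcal S}\Big\{2|\langle\zeta,v-F_t\rangle|-\tfrac12|v-F_t|^2\Big\}.\tag{5}
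$$

In particular, $\mathbb E\,\Xi_t(\zeta)\le CK$. For each $t$, fix a deterministic $H_t^*\in\mathcal F$ with $n\|H^*_t-F_t\|^2\le K$.

### Proof of Lemma 2.1

Take $N=n$ and fix $t$. Comparing a fit $H$ with $H_t^*$ gives

$$
\tfrac12|H-F_t|^2\le\tfrac32|H_t^*-F_t|^2+2\Xi_t(\xi_t)+1/n .
$$

The variable $|H_t^*-F_t|^2$ is a sum of independent $[0,1]$-valued terms with total mean at most $K$. Its exponential therefore has mean at most $e^{2K}$. Together with (5), this gives $|H-F_t|^2\le CK$ for all fits at $t$, outside an event of probability $Cn^{-4}$.

Theorem 11.2 of Györfi et al. (2002) states that, for a class $\mathcal G$ bounded by one,

$$
\mathbb P\big(\exists G\in\mathcal G:\|G\|>2n^{-1/2}|G|+\varepsilon\big)\le3\,\mathbb E\,\mathcal N_2\big(\sqrt2\varepsilon/24,\mathcal G,X_1^{2n}\big)\,e^{-n\varepsilon^2/288},
$$

where $\mathcal N_2$ is the empirical $L^2$ covering number. Take $\mathcal G=\mathcal F-F_t$ and $\varepsilon^2=CV\log n/n$. This gives $n\|H-F_t\|^2\le CK$ outside another event of probability $Cn^{-4}$.

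Now take a union bound over the multiples of $n^{-3}$ in $[0,1]$. With probability at least $1-A/n$, no cell of this mesh contains two responses. In that case every $t$ has a neighboring mesh point $s$ with $Z_s=Z_t$ and $\|F_s-F_t\|_\infty\le An^{-3}$. Every fit at $t$ is a fit at $s$, and the lemma follows. ∎

### A smoothed path for the enlarged sample

Let $N=n+1$ and $(X_N,Y_N)=(X_f,Y_f)$. For $\lambda\in(0,1]$, let $\nu_t$ minimize

$$
\Phi_t(\nu)=\int|Z_t-v|^2\,d\nu(v)+\lambda\Big|\int v\,d\nu(v)-F_t\Big|^2\tag{6}
$$

over probability measures on $\mathcal S$. A minimizer exists by compactness. Its mean $u_t$ is unique because the second term is strictly convex in the mean. Put $e_t=u_t-F_t$. Then $e_t$ depends only on the design and $Z_t$, and permuting the observations permutes its coordinates. This mixture is used only in the proof.

**Lemma A.1.** *Let $0<b\le1/4$, and let $I$ be $[b,2b]$ or $[1-2b,1-b]$. Then*

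$$
\mathbb E\sum_{i=1}^N\sup_{t\in I}e_{t,i}^2\le C(K+\lambda^{-1})(K\log^2n+b\sqrt n).
$$

**Proof.** *Step 1: a fixed threshold.* Put $U_t=\int|v-F_t|^2d\nu_t$, so that $|e_t|^2\le U_t$. Integrating the definition of $\Xi_t$ against $\nu_t$ gives

$$
2|\langle\zeta,e_t\rangle|\le\Xi_t(\zeta)+U_t/2 .
$$

Comparing $\nu_t$ with the point mass at $H_t^*$ then gives

$$
U_t/2\le\Xi_t(\xi_t)+2|H_t^*-F_t|^2-2\langle\xi_t,H_t^*-F_t\rangle .
$$

The last term has mean zero, so $\mathbb EU_t\le CK$. Hence, for any weights $w\in[0,1]^N$ determined by the design,

$$
\mathbb E|e_t|^2\le CK,\qquad \mathbb E|\langle w\xi_t,e_t\rangle|\le CK.\tag{7}
$$

*Step 2: one increment.* For $s<t$ in $I$, write $\Delta=F_t-F_s$ and $a=e_t-e_s$. The derivative of $\Phi_t$ at $\nu_t$ in the direction $\nu_s-\nu_t$ is nonnegative:

$$
\int|v|^2d(\nu_s-\nu_t)-2\langle Z_t-\lambda e_t,u_s-u_t\rangle\ge0 .
$$

Adding the same inequality with $s$ and $t$ exchanged gives

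$$
\lambda\langle a,a+\Delta\rangle\le\langle Z_t-Z_s,a+\Delta\rangle.\tag{8}
$$

Given the design, the indicators satisfy

$$
\mathbb E[Z_t-Z_s\mid Z_t]=\Delta+\frac{\Delta}{F_t}\xi_t,\qquad
\mathbb E[Z_t-Z_s\mid Z_s]=\Delta-\frac{\Delta}{1-F_s}\xi_s .
$$

Use the first identity against $e_t$ and the second against $e_s$. By A1, the weights $\Delta/F_t$ and $\Delta/(1-F_s)$ are at most $A^2(t-s)/b$. Thus (7) gives

$$
\mathbb E\langle Z_t-Z_s,a\rangle\le\mathbb E\langle\Delta,a\rangle+CK(t-s)/b .
$$

Also $\mathbb E\langle Z_t-Z_s,\Delta\rangle=\mathbb E|\Delta|^2$ and $2\langle a,a+\Delta\rangle\ge|a|^2-|\Delta|^2$. Therefore (8) implies

$$
\frac\lambda2\mathbb E|e_t-e_s|^2\le\mathbb E\langle\Delta,e_t-e_s\rangle+\frac{CK(t-s)}b+Cn(t-s)^2.\tag{9}
$$

*Step 3: a partition.* Divide $I$ at points $t_0<\dots<t_m$ with spacing $h=b/m$. Set

$$
Q_h=\sum_{k=1}^m\mathbb E|e_{t_k}-e_{t_{k-1}}|^2,\qquad \Delta_k=F_{t_k}-F_{t_{k-1}}.
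$$

By A1, $|\Delta_k|\le Ah\sqrt N$ and $|\Delta_{k+1}-\Delta_k|\le Ah^2\sqrt N$. Summation by parts and (7) give

$$
\sum_k\mathbb E\langle\Delta_k,e_{t_k}-e_{t_{k-1}}\rangle\le Ch\sqrt{nK}.
$$

This is at most $CK$ when $h\le n^{-1/2}$. Using (7) for large $h$ and summing (9) for small $h$, we obtain

$$
Q_h\le\begin{cases}CKb/h,&h>n^{-1/2},\\ C\lambda^{-1}(K+nbh),&h\le n^{-1/2}.\end{cases}\tag{10}
$$

*Step 4: chaining.* Use the spacings $h=b2^{-\ell}$ for $0\le\ell\le L=\lceil3\log_2n\rceil$, and let $\mathcal T$ be the finest mesh. For $t\in\mathcal T$, the difference $e_t-e_{\min I}$ is a sum of at most one increment from each level. In each coordinate, bound the largest squared increment at a level by the sum of the squared increments. Minkowski's inequality and (10) yield

$$
\Big(\mathbb E\sum_i\max_{t\in\mathcal T}e_{t,i}^2\Big)^{1/2}
\le C\sqrt K+\sum_{\ell=0}^LQ_{b2^{-\ell}}^{1/2}
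\le C\sqrt K+C(Kb\sqrt n)^{1/2}+C\lambda^{-1/2}\big(L\sqrt K+(b\sqrt n)^{1/2}\big).
$$

It remains to pass from $\mathcal T$ to $I$. With probability at least $1-C/n$, no cell of $\mathcal T$ contains two responses. Every $t\in I$ then has a neighbor $s\in\mathcal T$ with $Z_s=Z_t$, and (8) gives

$$
|e_t-e_s|\le|F_t-F_s|\le A\sqrt N\,n^{-3}.
$$

The exceptional event contributes at most $C$ to the expectation, because $|e_{t,i}|\le1$. ∎

### Proof of Theorem 3.1

For (3), we may assume $p\ge1/n$ and $\delta^2\ge8/n$, since the bound is otherwise trivial. Take

$$
\lambda=\frac{\delta^2}{8(C_0K+1)}.
$$

On $\Omega$, let $H$ be any fit at any $t$, and compare $\nu_t$ with the point mass at $H$ in (6). On the first $n$ coordinates, no element of $\mathcal S$ improves on the loss of $H$ by more than $1/n$. The penalty of $H$ is at most $\lambda(C_0K+1)$. By Jensen's inequality,

$$
(Z_{t,N}-u_{t,N})^2\le(Z_{t,N}-H(X_f))^2+\delta^2/4.\tag{11}
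$$

Let $I$ be a block as in Lemma A.1. Let $E_I$ be the event that $\Omega$ holds and some fit at some $t\in I$ has error exceeding $\delta$ at $X_f$. This event does not involve $Y_f$.

If such an error is positive and $Y_f\le b$, then $Z_{t,N}=1$, and (11) gives $u_{t,N}\ge H(X_f)-\delta/2$. Hence $e_{t,N}>\delta/2$. If the error is negative and $Y_f>1-b$, then likewise $e_{t,N}<-\delta/2$. Given the training sample and $X_f$, each of these two conditions on $Y_f$ has probability at least $b/A$. Therefore

$$
\frac bA\mathbb P(E_I)\le\mathbb P\Big(\sup_{t\in I}|e_{t,N}|>\frac\delta2\Big)\le\frac4{N\delta^2}\,\mathbb E\sum_{i=1}^N\sup_{t\in I}e_{t,i}^2,
$$

where the last step uses exchangeability. Lemma A.1 now gives

$$
\mathbb P(E_I)\le C\delta^{-4}\big(\theta^2/b+K/\sqrt n\big).
$$

The $O(\log n)$ blocks with $b\in\{1/4,1/8,\dots\}$ and $b\ge p/2$ cover $[p,1-p]$. Summing over them and adding $\mathbb P(\Omega^c)$ proves (3).

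The first bound in (4) follows from (2) and a union bound. For the second, assume $\theta\le1$ and take $p=\theta/(2+2\sqrt\Gamma)$. Except with exponentially small probability, $q_g-q_1\ge1/2$. Then at most $2+4pg$ grid points lie outside $[p,1-p]$. Apply (2) to those points and (3) to the rest. The total is at most

$$
C\delta^{-4}\big(\theta+\theta^2/p+K/n+p\Gamma\big)\le C\delta^{-4}\theta(1+\sqrt\Gamma).\qquad∎
$$

### Proof of Theorem 3.2

Write $F^{(j)}=F_{q_j}(X_f)$ and $\widehat F^{(j)}=\widehat H_j(X_f)$. Fix a small $\eta>0$, and call $j$ *accurate* if $|\widehat F^{(j)}-F^{(j)}|\le\eta$. With probability tending to one, $F^{(1)}\le\eta$ and $F^{(g)}\ge1-\eta$. We work on this event.

**(a)** Choose $O(1/\eta)$ deterministic indices, including $1$ and $g$, whose consecutive grid points are at most $\eta/A$ apart. By (2), all of them are accurate with probability tending to one.

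If $l>1$, then $\widetilde F_{\rm Avg}(q_l)\le\alpha/2$. The running minimum is nonnegative, so $\widehat F^{(k)}\le\alpha$ for all $k\le l$. Apply this to the last chosen index $k\le l$, and argue symmetrically for $r$. We obtain

$$
F^{(l)}\le\alpha+2\eta,\qquad1-F^{(r)}\le\alpha+2\eta.\tag{12}
$$

These inequalities also hold when $l=1$ or $r=g$. This proves (a).

**(b)** By (3) with $p=\eta/A$, all indices with $\eta\le F^{(j)}\le1-\eta$ are accurate with probability tending to one. If $F^{(l)}\le\eta$ or $1-F^{(r)}\le\eta$, then (12) gives $1-\mathrm{CR}\le\alpha+3\eta$.

Otherwise $1<l<r<g$, and all indices from $l$ to $r$ are accurate. The running maximum is at most one, so the definition of $r$ gives

$$
\widehat F^{(k)}\ge1-\alpha>\alpha\ge\widehat F^{(l)}\quad\text{for all }k\ge r.
$$

Thus the running minimum at $l$ is attained between $l$ and $r$. Consequently,

$$
\frac\alpha2\ge\widetilde F_{\rm Avg}(q_l)\ge\min_{k\ge l}\widehat F^{(k)}=\min_{l\le k\le r}\widehat F^{(k)}\ge F^{(l)}-\eta .
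$$

Symmetrically, $1-F^{(r)}\le\alpha/2+\eta$. This proves (b).

**(c)** By (4), all indices are accurate with probability tending to one. Since $F^{(j)}$ increases with $j$, both running extremes at $j$ are then within $\eta$ of $F^{(j)}$. The grid spacing tends to zero, so $F^{(l)}\to\alpha/2$ and $F^{(r)}\to1-\alpha/2$ in probability. The density lower bound in A1 gives convergence of the endpoints. ∎

### Proof of Corollary 3.1

By Theorem 1.1 of Lu et al. (2021), a function $F\in C^s([0,1]^d)$ can be approximated uniformly within $C\|F\|_{C^s}m^{-2s/d}$ by a ReLU network of width $O(m\log m)$ and depth depending only on $s,d$. Take $m=\lceil n^{d/(4s+2d)}\rceil$.

A ReLU architecture with $P$ parameters and depth $L$ has pseudo-dimension $O(PL\log P)$ (Bartlett et al., 2019). Clipping increases neither the pseudo-dimension nor the approximation error. Hence $K\le Cn^{d/(2s+d)}\log^4n$, and Theorem 3.2 applies. ∎

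### A two-threshold inequality

**Lemma A.2.** *Let $Z_s,Z_t$ be the indicator vectors of finitely many i.i.d. uniform variables on $[0,1]$, where $1/4\le s<t\le3/4$ and $t-s\ge h>0$. If the event $B$ depends only on $Z_s$ and $B'$ only on $Z_t$, then*

$$
\mathbb P(B\cap B')\le\big(\mathbb P(B)\mathbb P(B')\big)^{1/2+h/128}.
$$

**Proof.** Put $\varepsilon=h/32$. We first show, for one coordinate and nonnegative $\phi,\psi$, that

$$
\mathbb E\,\phi(Z_s)\psi(Z_t)\le\|\phi(Z_s)\|_{2-\varepsilon}\|\psi(Z_t)\|_{2-\varepsilon}.\tag{13}
$$

Normalize $\mathbb E\phi^2=\mathbb E\psi^2=1$. The correlation $\varrho$ of the two indicators satisfies $1-\varrho^2=(t-s)/(t(1-s))\ge h$, so $\varrho\le1-h/2$. By Cauchy–Schwarz,

$$
\mathbb E\phi\psi\le\mathbb E\phi\,\mathbb E\psi+\varrho\sqrt{\operatorname{Var}\phi\operatorname{Var}\psi}
\le\big(1-\tfrac h2\operatorname{Var}\phi\big)^{1/2}\big(1-\tfrac h2\operatorname{Var}\psi\big)^{1/2}.
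$$

Both atoms have mass at least $1/4$, so $\phi\le2$ and $\mathbb E\phi^4\le1+16\operatorname{Var}\phi$. Jensen's inequality under the measure $\phi^2d\mathbb P$ gives $\mathbb E\phi^{2-\varepsilon}\ge(\mathbb E\phi^4)^{-\varepsilon/2}$. Thus

$$
\|\phi\|_{2-\varepsilon}^2\ge(1+16\operatorname{Var}\phi)^{-\varepsilon}\ge1-\tfrac h2\operatorname{Var}\phi .
$$

The same holds for $\psi$, which proves (13). The inequality extends to independent coordinates by conditioning and induction. Apply it to indicator functions and use $1/(2-\varepsilon)\ge1/2+\varepsilon/4$. ∎

### Proof of Theorem 3.3

*Step 1: the class.* Choose $\beta$ and $\sigma$ with

$$
\max(1/2,1-\gamma)<\beta<\kappa,\qquad1-\beta<\sigma<\min(\beta,\gamma).
$$

Put $\mu=n^\beta$, $\rho=\mu/n$ and $M=\lceil e^{3\mu}\rceil$. Take step functions $D_1,\dots,D_M$ on $[0,1]$ that are independent under the uniform law. Each takes the values $0,1,*$ with probabilities $\rho,\rho,1-2\rho$.

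Let $J=[1/4+\alpha/2,\,3/4-\alpha/2]$, which lies inside $(\alpha,1-\alpha)$. The class consists of all constants in $[0,1]$ and the functions

$$
H_{z,a}(x)=\begin{cases}D_a(x),&D_a(x)\ne*,\\ z,&D_a(x)=*,\end{cases}\qquad z\in J,\quad a\le M .
$$

It is a union of $M+1$ pointwise ordered families. Its pseudo-dimension therefore satisfies $2^V\le(M+1)(V+1)$, so $K\le C\mu\log n\le n^\kappa$.

Let $\mathcal H$ be generated by the training design and by the indices and values of the two extreme responses. Rescale $[q_1,q_g]$ to $[0,1]$. Given $\mathcal H$, the other $n-2$ rescaled responses are i.i.d. uniform, and the grid positions are deterministic. Select $m=\lfloor n^\sigma\rfloor$ of these positions in $J$, separated by at least $h=c/m$. In Steps 2–4, $Z_s$ denotes the label vector at a selected position $s$.

*Step 2: every fit uses a feature.* Define the gain

$$
G_s(H)=\sum_{i=1}^n\big[(Z_{s,i}-s)^2-(Z_{s,i}-H(X_i))^2\big],\qquad W_{s,a}=\max_{z\in J}G_s(H_{z,a}).
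$$

Condition on the responses. For each $a$, with probability at least $(1-\rho)^n/2\ge e^{-2\mu}/2$, we have $D_a(X_i)\in\{Z_{s,i},*\}$ for all $i$, with at least $\mu/2$ entries different from $*$. In that case $W_{s,a}\ge G_s(H_{s,a})\ge\mu/32$. By independence, some $a$ has this property except with probability $\exp(-e^\mu/2)$.

The best constant has gain $n(\bar Z_s-s)^2$. By Hoeffding's inequality, this is below $\mu/40$ except with probability $2e^{-c\mu}$. Hence, with probability tending to one, every fit at every selected $s$ has the form $H_{z,a}$, for an $a$ such that the event

$$
B_{s,a}=\Big\{W_{s,a}\ge\mu/40,\quad W_{s,a}\ge\max_{a'}W_{s,a'}-1/n\Big\}
$$

occurs.

*Step 3: two bounds on these events.* For a fixed $H$, Hoeffding's lemma gives $\mathbb E[e^{2G_s(H)}\mid\mathcal H]\le e^4$. The constant accounts for the two extreme observations. Discretizing $z$ at spacing $1/n$ gives, for large $n$,

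$$
\mathbb P(B_{s,a}\mid\mathcal H)\le Cne^{-\mu/20}\le e^{-\mu/30}.\tag{14}
$$

Next we count near-ties. Condition on the responses and on all feature values other than those of $D_a$. Put $w=\max_{a'\ne a}W_{s,a'}$. If $D_a(X_i)\ne Z_{s,i}$, changing this entry to $Z_{s,i}$ raises $W_{s,a}$ by at least $1/16$. The new value has probability $\rho$. Thus, for $n>16$,

$$
\mathbb P\big(W_{s,a}\ge w-1/n,\ D_a(X_i)\ne Z_{s,i}\big)\le\rho^{-1}\mathbb P(W_{s,a}>w).
$$

All $n$ entries agree with the labels with probability $\rho^n$, and at most one index $a$ is a strict maximizer. Removing the conditioning and summing over $i$ and $a$ yields

$$
\sum_a\mathbb P(B_{s,a})\le n/\rho+M\rho^n\le2n^2.\tag{15}
$$

*Step 4: different thresholds use different features.* For distinct selected $s,t$, apply Lemma A.2 conditionally on $\mathcal H$. By (14),

$$
\mathbb P(B_{s,a}\cap B_{t,a}\mid\mathcal H)\le\tfrac12e^{-c\mu h}\big[\mathbb P(B_{s,a}\mid\mathcal H)+\mathbb P(B_{t,a}\mid\mathcal H)\big].
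$$

By (15), the probability that $B_{s,a}\cap B_{t,a}$ occurs for some $a$ and some $s\ne t$ is at most $2m^2n^2e^{-c\mu h}$. This tends to zero because $\sigma<\beta$. Thus the $m$ chosen fits use distinct features with probability tending to one.

*Step 5: the interval.* Given the fits, the values of these features at $X_f$ are independent. Since $m\rho\to\infty$, both $0$ and $1$ occur among the selected outputs with probability tending to one.

On $\Omega$, the constant or background value of every fit is within $\eta_n=C\sqrt{K/n}$ of its threshold. So all fits at distance more than $\eta_n$ from $J$ are constants within $\eta_n$ of their thresholds. The outputs $0$ and $1$ found above occur within $\eta_n$ of $J$. It follows that

$$
\widetilde F_{\rm Avg}(q_j)=\begin{cases}q_j/2+O(\eta_n),&q_j<\min J-\eta_n,\\ (1+q_j)/2+O(\eta_n),&q_j>\max J+\eta_n.\end{cases}
$$

Since $\widetilde F_{\rm Avg}$ is monotone and $J\subset(\alpha,1-\alpha)$, we conclude that $q_l\to\alpha$ and $q_r\to1-\alpha$. ∎

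### Proof of Theorem 3.4

The construction creates many features with the same best score in the tail. A small change of the threshold then changes which of them is optimal.

*Step 1: the class.* Choose $\beta<\kappa$ with $\gamma>2-3\beta$, and then $\sigma$ with

$$
0<\frac{\gamma-\beta}2<\sigma<\gamma+\beta-1 .
$$

Define

$$
\mu=\lfloor n^\beta\rfloor,\quad\rho=\frac\mu n,\quad M=n^\mu,\quad m_0=\lceil n^{1-\sigma}\rceil,\quad p=\frac{m_0}n,
$$

$$
b=\Big\lceil\frac ng\log^2n\Big\rceil,\quad R=\Big\lfloor\frac{m_0}{b\mu\log^2n}\Big\rfloor,\quad w=Rb,\quad w'=1+\Big\lceil\frac{m_0\log^2n}\mu\Big\rceil,\quad\Lambda=\Big\lfloor\frac{m_0}{w'}\Big\rfloor .
$$

Then $R=n^{\gamma-\sigma-\beta+o(1)}$ and $\Lambda=n^{\beta+o(1)}$. By the choice of $\sigma$ and because $\beta<1/2$, the following limits hold at polynomial rates:

$$
R\to\infty,\qquad m_0/\mu\to\infty,\qquad Rp\to0,\qquad R\Lambda\rho\to\infty.\tag{16}
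$$

Take $RM$ sets $E_a\subset[0,1]$ that are independent events of probability $\rho$. Divide them into $R$ groups of size $M$, numbered modulo $R$. For each integer $0\le k\le3m_0$ and each $a$ in group $\lfloor k/b\rfloor$, define

$$
H_{k,a}=\frac kn\,\mathbb 1_{E_a^c}+\Big(1-\frac kn\Big)\mathbb 1_{E_a}.
$$

The class consists of these functions, their reflections $1-H_{k,a}$, and all constants in $[0,1]$. Counting as before gives $K\le C\mu\log^2n\le n^\kappa$.

Order the observations by their responses. The regressors remain i.i.d. For a set $E$ in the collection, define

$$
S_m=\sum_{i\le m}\mathbb 1_E(X_i),\qquad S_m'=\sum_{m<i\le n}\mathbb 1_E(X_i),\qquad T_m=S_m-S_m'.
$$

The score $T_m$ increases by two whenever $m$ passes a point of $E$, and is otherwise unchanged. At a threshold with $m$ labels equal to one, the residual sum of squares of $H_{k,a}$ is

$$
\big(m-T_m(E_a)\big)(1-2k/n)+k^2/n.\tag{17}
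$$

*Step 2: three tail estimates.* Put $\pi_m(\ell)=\mathbb P(T_m\ge\ell)$. For large $n$, $m_0\le m\le3m_0$ and integers $\ell\ge\mu/2$, we claim

$$
\pi_m(\ell+1)\le6p\,\pi_m(\ell),\tag{18}
$$

$$
\pi_{m+w}(\ell)\le2\pi_m(\ell)+2M^{-2},\tag{19}
$$

$$
\pi_{m+w'}(\ell+1)\ge\pi_m(\ell).\tag{20}
$$

For (18), the binomial variable $S_m$ satisfies $(s+1)\mathbb P(S_m\ge s+1)\le m\rho\,\mathbb P(S_m\ge s)$. Apply this with $s=\ell+S'_m$, conditionally on the independent variable $S'_m$.

For (19), let $s_*=\lceil\mu\log n\rceil$. Then $\mathbb P(S_{m+w}\ge s_*)\le(e\mu/s_*)^{s_*}\le M^{-2}$. Given $(S_{m+w},S'_{m+w})$, exchangeability shows that $T_{m+w}\ne T_m$ with probability at most $wS_{m+w}/m_0$. Hence

$$
\pi_{m+w}(\ell)\le\pi_m(\ell)+\frac{ws_*}{m_0}\pi_{m+w}(\ell)+M^{-2}.
$$

Since $ws_*/m_0\le1/2$, this proves (19).

For (20), let $m'=m+w'-1$. For $\mu/2\le s\le m$,

$$
\frac{\mathbb P(S_{m'}=s)}{\mathbb P(S_m=s)}\ge\Big(\frac{m'}m\Big)^s(1-\rho)^{m'-m}\ge e^{(1/7-4p)\log^2n}\ge\frac1\rho .
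$$

Thus $\mathbb P(S_{m+w'}\ge s+1)\ge\rho\,\mathbb P(S_{m'}\ge s)\ge\mathbb P(S_m\ge s)$ for all $s\ge\mu/2$. Since $S'_{m+w'}$ is stochastically smaller than $S'_m$, (20) follows.

*Step 3: windows in which all groups tie.* Put $\tau=(\log^2n)/M$, and let $\ell_0$ be the largest integer with $\pi_{m_0}(\ell_0)\ge\tau$. The event that $E$ contains exactly the first $\lceil\mu/2\rceil$ sample points has probability at least $n^{-\lceil\mu/2\rceil}e^{-2\mu}\ge\tau$. So $\ell_0\ge\mu/2$.

For $\ell_0<\ell\le\ell_0+\Lambda$, let $m(\ell)$ be the first $m$ with $\pi_m(\ell)\ge\tau$. Put $\bar m(\ell)=m(\ell)+w-1$. We call the integers in $[m(\ell),\bar m(\ell)]$ *window $\ell$*. By (20),

$$
m_0<m(\ell)\le2m_0,\qquad m(\ell+1)\le m(\ell)+w'.
$$

Applying (19) at $m(\ell)-1$, and then (18), gives

$$
\pi_{\bar m(\ell)}(\ell+v)\le3\tau(6p)^v\quad\text{for all integers }v\ge0.\tag{21}
$$

In particular, the windows are disjoint and ordered. Call window $\ell$ *good* if:

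1. every group contains a set with $T_{m(\ell)}\ge\ell$;
2. no set has $T_{\bar m(\ell)}\ge\ell+1$;
3. for every $v\ge1$, no set with $T_{\bar m(\ell)}\ge\ell$ contains $v$ sample points with indices in $(\bar m(\ell),\bar m(\ell)+2vw']$.

Condition 1 fails with probability at most $Re^{-\log^2n}$. By (21), condition 2 fails with probability at most $18Rp\log^2n$.

For condition 3, fix $v$ indices beyond $\bar m(\ell)$. Changing their membership indicators from one to zero raises $T_{\bar m(\ell)}$ by $v$. So the probability that a given set contains these points and has $T_{\bar m(\ell)}\ge\ell$ is at most $(2\rho)^v\pi_{\bar m(\ell)}(\ell+v)$. Since $\binom{2vw'}v\le(2ew')^v$ and $w'\rho\le2p\log^2n$, condition 3 fails with probability at most

$$
3RM\tau\sum_{v\ge1}(24e\,w'\rho p)^v\le CRp^2\log^4n .
$$

All three bounds tend to zero by (16). By Markov's inequality, at least $\Lambda/2$ windows are good with probability tending to one.

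*Step 4: many distinct sets are selected.* Consider a threshold whose number $m$ of positive labels lies in a good window $\ell$. The largest score in every group is exactly $\ell$. For each $k$, the minimum of (17) is therefore

$$
(m-\ell)-\frac{(m-\ell)^2}n+\frac{(k-m+\ell)^2}n .
$$

Taking $k\ne m-\ell$ costs at least $1/n$. Taking a set with a smaller score, or a constant, costs at least $1/2$. Reflections are excluded on $\Omega$, because all the thresholds considered here tend to zero in probability, uniformly. Hence every fit is $H_{m-\ell,a}$, with $a$ in group $\lfloor(m-\ell)/b\rfloor$ and $T_m(E_a)=\ell$.

Given the extreme responses, the number of responses in a grid cell $(q_j,q_{j+1}]$ is at most one plus a $\mathrm{Bin}(n-2,1/(g-1))$ variable. By Chernoff's bound, every cell contains at most $b$ responses with probability tending to one. The counts $m$ at the grid points then meet every run of $b$ consecutive integers in $[1,n]$. A window has length $Rb$, so each good window selects sets from at least $R-1$ different groups.

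No set is selected in two good windows $\ell<\ell'$. Such a set would have $T_{\bar m(\ell)}=\ell$ and $T_{\bar m(\ell')}=\ell'$. It would therefore contain $v=(\ell'-\ell)/2$ points with indices in $(\bar m(\ell),\bar m(\ell')]$. This range has length at most $2vw'$, contradicting condition 3.

*Step 5: the interval.* With probability tending to one, the fits select at least $(R-1)\Lambda/2$ distinct sets. By independence and (16), $X_f$ belongs to one of them with probability tending to one. The corresponding output is at least $1-3p$, at a grid point $q_j=o_P(1)$. Thus $\widetilde F_{\rm Avg}(q_j)>\alpha/2$, and $q_l\to0$.

The class is closed under $H\mapsto1-H$. The same argument applied to $1-Y$ and the complementary labels gives $q_r\to1$. ∎

## Appendix B. Complementary Analysis

### B.1 Other calibration approaches

The adjusted interval $PI_{aaa}$ of Wu and Politis adds one grid step at each end. Since $g\to\infty$, Theorems 3.2–3.4 hold for it unchanged.

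Their interval $PI_{at}$ uses the running maximum alone for the left endpoint and the running minimum alone for the right endpoint. The proof of Theorem 3.2(a) then gives (12) with $\alpha/2$ in place of $\alpha$. Its coverage is therefore at least $1-\alpha-o_P(1)$ whenever $K/n\to0$ and $g\to\infty$. It contains $PI_{aa}$, so it also fills the support in Theorem 3.4.

Their interval $PI_m$ is the shortest grid interval of estimated mass at least $1-\alpha$. It can undercover already in the middle phase. Remove the reflections from the class in Theorem 3.4. By Lemma 2.1 and Step 5 of that proof, $\widetilde F_{\rm Avg}(q_1)=o_P(1)$, while

$$
\widetilde F_{\rm Avg}(q_j)=(1+q_j)/2+o_P(1)
$$

uniformly outside a shrinking neighborhood of zero. Because $1-\alpha>1/2$, every feasible interval starts in that neighborhood. The shortest one converges to $[0,1-2\alpha]$. Thus Theorem 3.2(b) depends on the equal-tailed rule.

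### B.2 Another correction for monotonicity

Sorting the outputs $\widehat H_j(X_f)$ does not increase their squared distance from the increasing sequence $F_{q_j}(X_f)$ (Chernozhukov et al., 2009). By Lemma 2.1, the average squared error over the grid remains $O_P(K/n)$. Monotonicity and A1 then give uniform consistency on compact subintervals of $(0,1)$ whenever $K/n\to0$ and $g\to\infty$. The equal-tailed interval of the sorted outputs therefore converges to the oracle interval in all three regions of Table 1. Both failures can be avoided by sorting, without retraining.

## References

- Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability* 4.
- Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* 20.
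- Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.
- Chatterjee, Sourav (2014). *Superconcentration and Related Topics*. Springer.
- Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96.
- Chernozhukov, V., Fernández-Val, I. and Melly, B. (2013). Inference on counterfactual distributions. *Econometrica* 81.
- Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics* 40.
- Daouia, A. and Park, B. U. (2013). On projection-type estimators of multivariate isotonic functions. *Scandinavian Journal of Statistics* 40.
- Foresi, S. and Peracchi, F. (1995). The conditional distribution of excess returns: an empirical analysis. *Journal of the American Statistical Association* 90.
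- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.
- Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis* 53.
- Madrid Padilla, C. M., Madrid Padilla, O. H. and Chatterjee, Sabyasachi (2025). Risk bounds for distributional regression. arXiv:2505.09075.
- Mösching, A. and Dümbgen, L. (2020). Monotone least squares and isotonic quantiles. *Electronic Journal of Statistics* 14.
- Mukarjee, H. and Stern, S. (1994). Feasible nonparametric estimation of multiargument monotone functions. *Journal of the American Statistical Association* 89.
- Ren, J., Madrid Padilla, C. M. and Madrid Padilla, O. H. (2026). Distributional regression for arbitrary response variables using ReLU neural networks. arXiv:2610.16142.
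- Westling, T., van der Laan, M. J. and Carone, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electronic Journal of Statistics* 14.
- Wu, K. and Politis, D. N. (2025). Calibration prediction interval for non-parametric regression and neural networks. arXiv:2509.02735.
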